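\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Cbiso}{\mathbb{C}_{\mathsf{BISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}^{\mathsf{r},\mathsf{c}}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\sigmahat}{\widehat{\sigma}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\BL}{\mathsf{BL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zb}{\bar{\zeta}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Poi}{\mathsf{Poi}}

\begin{document}

\begin{center}
{\bf\LARGE An Elementary Analysis of Two-Dimensional Sorting\\[4pt]
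for Permuted Bivariate Isotonic Matrices}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bivariate isotonic matrices with permuted rows and columns are a standard
non-parametric model for ranking and crowd-labeling data. Mao, Pananjady and
Wainwright proved that two-dimensional sorting, followed by least squares,
estimates such an $n\times n$ matrix from $n^2$ observations at rate
$\widetilde O(n^{-3/4})$. We give a short, self-contained proof of their
theorem in its general form: for the same estimator, for all dimensions and
sample sizes, under sub-exponential noise, and with no loss in the logarithms
or the failure probabilities. The only concentration inequality used is a
Bernstein bound for the sum of the noise over a set of entries. In place of
chaining and metric entropy, we tile the level sets of the error by rectangles.
\end{abstract}

\section{Introduction}

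Suppose that workers can be ordered by ability and questions by difficulty.
The matrix of probabilities of a correct answer is then monotone along its rows
and columns, once both have been suitably permuted. The same structure appears
in pairwise comparisons under strong stochastic transitivity~\cite{Cha15,SBGW17}.
For an $n\times n$ matrix with about one observation per entry, the minimax
mean squared error is $\widetilde\Theta(n^{-1})$, whereas the first efficient
estimators achieved only $\widetilde O(n^{-1/2})$~\cite{SBGW17,CM19}. The main
theorem of Mao, Pananjady and Wainwright~\cite[Theorem~3.5]{MPW20}, a first
version of which appeared in~\cite{MPW18}, improved the efficient rate to
$\widetilde O(n^{-3/4})$. Our purpose is to give a simpler proof of that theorem.

\paragraph{Related work}
The estimator of~\cite{MPW20} first sorts the rows and columns, and then
projects the data onto the matrices that are monotone in the estimated order,
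following a scheme of Chatterjee and Mukherjee~\cite{CM19}. The projection is
the more demanding step to analyze. It reuses the data that produced the
order, and the noise has only exponential tails. The original proof combines
Chatterjee's variational formula~\cite{Cha14}, Dirksen's generic chaining bound
for mixed tails~\cite{Dir15}, and entropy estimates in two norms, those in the
Frobenius norm being imported from~\cite{GW07,CGS18,FMR19}. The analysis of the
sorting step treats large and aggregated blocks of columns by separate
arguments, and divides each family again by parity.

Later work has sought faster rates through more elaborate algorithms. Liu and
Moitra~\cite{LM20} obtained the rate $n^{-5/6+o(1)}$ from $n^{o(1)}$
observations per entry. Pilliat, Carpentier and Verzelen~\cite{PCV24} obtained
$\widetilde O(n^{-5/6})$ by an iterative spectral method, assuming sub-Gaussian
noise and reserving a fresh sample for the projection; see also the
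survey~\cite{CV25}. We do not improve on these rates.

Several of our ingredients have precedents. For a known order and Gaussian
noise, H\"utter and Rigollet~\cite{HR16} estimated bivariate isotonic matrices
by exploiting their small total variation, and Han~\cite{Han21} studied
isotonic regression through processes indexed by sets. Integration over level
sets (the coarea formula), decomposition into maximal dyadic cells (the Whitney
decomposition), and telescoping along diagonals are all classical. The batching
argument in Lemma~\ref{lem:tile} is borrowed from the work of Cand\`es, Romberg
and Tao on sparse recovery~\cite{CRT06}.

\paragraph{Contributions}
Our main contribution is an elementary analysis of the projection. One union
bound shows that, in all orders simultaneously, the noise on a set of entries
is controlled by any tiling of that set by rectangles. We apply this to the
level sets of the error. Tiling them by single entries, by vertical runs, and
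by dyadic cells gives the three estimation rates that appear in the theorem.

For the sorting step, we keep the $\ell_1$--$\ell_\infty$ argument
of~\cite[Lemmas~A.10--A.13]{MPW20} and remove the case analysis around it. The
point is that on \emph{any} set of columns, contiguous or not, the oscillations
of the rows add up to the oscillation of the column sums. All blocks can then
be handled at once, and the proof also covers a simpler algorithm with blocks
of equal size. No result from the papers above is assumed in our proofs.

\paragraph{Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} defines the
estimator and states the results, and Section~\ref{sec:disc} closes with two
questions. Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ when $a$ is at most a universal
constant times $b$. A matrix $A$ has rows $A_i$, and $A[S]=\sum_{x\in S}A_x$ is
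its sum over a set $S$ of positions. The oscillation of a vector or matrix $f$
on a set $S$ is $\osc_S f=\max_S f-\min_S f$.

\section{Background and problem setup}\label{sec:setup}

We work in the setting of~\cite{MPW20}. Throughout, $n_1\ge n_2$ and $p=n_1n_2$.

\subsection{Matrix models}

Let $\Cbiso$ consist of the matrices in $[0,1]^{n_1\times n_2}$ that are
non-decreasing in each index. For permutations $\pi$ of $[n_1]$ and $\sigma$ of
$[n_2]$, let $M(\pi,\sigma)$ have entries $M_{\pi(i),\sigma(j)}$, and put
\[
\Cbiso(\pi,\sigma)=\{M(\pi,\sigma):M\in\Cbiso\},\qquad
\Cperm=\bigcup_{\pi,\sigma}\Cbiso(\pi,\sigma).
\]
The unknown matrix is $M^*=M(\pi^*,\sigma^*)$ with $M\in\Cbiso$.

\subsection{Observation model}

We observe a $\Poi(N)$ number of i.i.d.\ pairs $(x_\ell,y_\ell)$. The position
$x_\ell$ is uniform on $[n_1]\times[n_2]$, and $y_\ell=M^*_{x_\ell}+z_\ell$, where
\begin{equation}\label{eq:noise}
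\E[e^{\theta z_\ell}\mid x_\ell]\le e^{\zeta^2\theta^2}
\qquad\text{for }|\theta|\le1/\zeta .
\end{equation}
The data matrix has entries $Y_x=\lambda^{-1}\sum_{\ell:\,x_\ell=x}y_\ell$,
with $\lambda=N/p$. Dividing the observations by fair coin tosses gives two
independent Poisson samples. From these we form $Y^{(1)}$ and $Y^{(2)}$ in the
same way, with $\lambda=N/(2p)$.

We write $\zb=\zeta\vee1$ and $\kappa=\zeta+1\le2\zb$, and set
\[
s=\frac{p\log p}{N},\qquad
\epsilon=\sqrt{\frac{s}{n_2}}=\sqrt{\frac{n_1\log p}{N}},\qquad
\eta(m)=16\kappa\big(\sqrt{sm}+s\big).
\]
The increasing function $\eta$ measures the noise in a sum of $m$ entries.

\subsection{Error metrics}

The Frobenius error of a matrix $A$ and the max-row-norm error of a permutation
$\pi$ are
\[
\cF(M^*,A)=\frac1p\|A-M^*\|_F^2,\qquad
\cR(M^*,\pi)=\max_{i\in[n_1]}\frac1{n_2}\|M_{\pi(i)}-M_{\pi^*(i)}\|_2^2 .
\]

\section{Main results}\label{sec:main}

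We give one proposition for each stage of the estimator, and then the theorem.
The propositions are stated in the regime
\begin{equation}\label{eq:regime}
p\ge3\qquad\text{and}\qquad\epsilon\le1,
\end{equation}
outside of which the theorem is trivial.

\subsection{Projection along an estimated order}

For each pair of permutations, define the least squares estimate
\[
\Mhat_{\pi,\sigma}=\arg\min_{A\in\Cbiso(\pi,\sigma)}\|Y-A\|_F^2 .
\]
Its error is expressed in terms of the rate
\begin{equation}\label{eq:theta}
\vartheta=\zb\,\frac{n_2(\log n_1)^2}{N}
+\min\bigg\{\zb^2\frac{n_1n_2\log N}{N},\
\Big(\zb^2\frac{n_2\log n_1}{N}\Big)^{2/3},\
\zb\,\frac{(\log n_1)^2}{\sqrt N}\bigg\}.
\end{equation}

\begin{proposition}\label{prop:proj}
Assume~\eqref{eq:regime}. With probability at least $1-2p^{-5}$,
simultaneously for all $\pi,\sigma$ and all $A\in\Cbiso(\pi,\sigma)$,
\[
\cF(M^*,\Mhat_{\pi,\sigma})\lesssim\cF(M^*,A)+(\kappa\epsilon)^{3/2}+\vartheta .
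\]
\end{proposition}

Since the bound is uniform, the permutations may be computed from the same data
as $Y$.

\subsection{Two-dimensional sorting}\label{sec:tds}

The procedure of~\cite[Algorithm~3]{MPW20} orders the rows of an $n\times d$
matrix. It is run once on $Y^{(1)},Y^{(2)}$ with $(n,d)=(n_1,n_2)$ to produce
$\pihat$, and once on their transposes with $(n,d)=(n_2,n_1)$ to produce
$\sigmahat$. Its parameters are $\tau=\eta(n)$ and $\beta=\sqrt{sd}$.

\paragraph{Algorithm 1 (two-dimensional sorting)}
\begin{itemize}
\item Step 1: Let $C(j)$ be the sum of column $j$ of $Y^{(1)}$, clipped to
$[0,n]$. With $K=\lceil n/\tau\rceil$, put the columns into bins according to
which of the intervals $[0,\tau),[\tau,2\tau),\dots,[(K-1)\tau,n]$ contains
$C(j)$.\footnote{Clipping is equivalent to the use of unbounded end bins
in~\cite{MPW20}. The arXiv text prints $K=\lceil d/\tau\rceil$. We read this as
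a misprint, since column sums range up to $n$ and the proof there requires them
to vary by $O(\tau)$ on each large bin.}
\item Step 2: Keep each bin with at least $\beta$ columns as a block. Take the
other bins in increasing order, and merge consecutive ones into blocks of size
between $\beta/2$ and $2\beta$. If they hold fewer than $\beta/2$ columns in
total, merge them all. Let $\BL$ be the resulting partition of $[d]$ into
nonempty blocks.
\item Step 3: Draw an edge $u\to v$ between two rows if
\[
Y^{(2)}[\{v\}\times B]-Y^{(2)}[\{u\}\times B]>\eta(|B|)
\quad\text{for some }B\in\BL\cup\{[d]\}.
\]
Return any topological sort, that is, any permutation $\pihat$ with
$\pihat(u)<\pihat(v)$ for all edges $u\to v$. If there is none, return the
identity $\id$.
\end{itemize}

We use only two properties of the blocks.
\begin{itemize}
\item[(B1)] At most one block has fewer than $\beta/2$ columns.
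\item[(B2)] The blocks with $\osc_BC>\tau$ have at most $2\beta$ columns each,
and the sum of $\osc_BC$ over these blocks is at most $n$.
\end{itemize}
The first holds by construction. For the second, such a block must come from
merging, and the values of $C$ on different merged blocks lie in non-overlapping
subintervals of $[0,n]$.

Relabeling the rows and columns changes neither the errors nor the set of
permitted blockings and topological sorts. It therefore suffices to analyze the
algorithm when $\pi^*=\id$ and $\sigma^*=\id$.

\begin{proposition}\label{prop:sort}
Assume~\eqref{eq:regime}, and let $M^*\in\Cbiso$. With probability at least
$1-\frac{14}3p^{-3}$, a topological sort exists, and every such sort $\pihat$
satisfies
\[
\cR(M^*,\pihat)\lesssim\kappa\epsilon
\qquad\text{and}\qquad
\cF\big(M^*,M^*(\pihat,\id)\big)\lesssim\kappa^2\epsilon^{3/2}.
\]
The same statement holds for $\sigmahat$, with all matrices transposed.
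\end{proposition}

Together, the two propositions yield the theorem of Mao, Pananjady and Wainwright.

\begin{theorem}[{\cite[Theorem~3.5]{MPW20}}]\label{thm:main}
There are universal constants $c_1,c_2$ for which the following holds whenever
$n_2\le n_1$, $N\ge1$ and $M^*\in\Cperm$. With probability greater than
$1-9(n_1n_2)^{-3}$,
\[
\cR(M^*,\pihat)\le1\wedge c_1\zb^2\Big(\frac{n_1\log n_1}{N}\Big)^{1/2},
\]
and with probability greater than $1-10(n_1n_2)^{-3}$,
\[
\cF(M^*,\Mhat_{\pihat,\sigmahat})\le
1\wedge c_2\Big\{\zb^2\Big(\frac{n_1\log n_1}{N}\Big)^{3/4}+\vartheta\Big\}.
\]
\end{theorem}

\paragraph{Example: blocks of equal size}
Instead of binning and merging, sort the columns by $C(j)$ and cut the list
into pieces of length $\lceil\beta\rceil$, the last possibly shorter. Then (B1)
and (B2) still hold, because either $\lceil\beta\rceil\le2\beta$ or all blocks
are singletons. So Theorem~\ref{thm:main} also holds for this simpler
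procedure, which appears in~\cite[Section~3.2.2]{MPW20} as informal motivation.
\hfill$\clubsuit$

\section{Discussion}\label{sec:disc}

Both stages of the estimator can be analyzed using only sums of the noise over
sets. The three terms in the minimum in~\eqref{eq:theta} correspond to using
monotonicity in no direction, in one direction, and in both. In the last of
these terms, the proof in fact gives $(\log n_1)^{3/2}$ in place of
$(\log n_1)^2$. We leave two questions open.

\smallskip
\noindent(1) Does the faster rate of~\cite{LM20,PCV24} have a comparably short proof?

\noindent(2) Do tilings give sharp bounds for isotonic tensors with unknown permutations?

\appendix

\section{Proofs of main results}\label{sec:proofs}

We first prove two lemmas about the noise, then the two propositions, and
finally the theorem. Until Section~\ref{sec:pfthm} we
assume~\eqref{eq:regime}, which gives $2\le n_1\le N$ and $s\le n_2$.

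\subsection{Preliminary lemmas}

The first lemma is the usual Bernstein bound; compare~\cite[Lemma~A.1]{MPW20}.

\begin{lemma}\label{lem:bern}
Let $W$ be one of $Y-M^*$, $Y^{(1)}-M^*$ and $Y^{(2)}-M^*$. For every fixed set
$S$ of positions and every $t>0$,
\[
\Pr\Big\{|W[S]|>\tfrac t2\,\eta(|S|/t)\Big\}\le2p^{-4t}.
\]
\end{lemma}

The second lemma takes the place of chaining. A \emph{rectangle} for the order
$(\pi,\sigma)$ is a set $\pi^{-1}(I)\times\sigma^{-1}(J)$, where $I$ and $J$
are nonempty intervals. A \emph{tiling} of a set is a partition of it into
rectangles for one common order.

\begin{lemma}\label{lem:tile}
Let $W=Y-M^*$. With probability at least $1-2p^{-5}$, every set $S$ and every
tiling $\cT$ of $S$, in any order, satisfy
\begin{equation}\label{eq:tile}
|W[S]|\le n_1\,\eta(|S|/n_1)+\sum_{R\in\cT}\eta(|R|).
\end{equation}
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:bern}}

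For $|\theta|\le1/\kappa$, the number $a_x=\theta M^*_x+\zeta^2\theta^2$
satisfies $|a_x|\le\kappa|\theta|\le1$, so $e^{a_x}\le1+a_x+a_x^2$. The
positions are observed independent $\Poi(\lambda)$ numbers of times.
Hence~\eqref{eq:noise} gives
\[
\log\E e^{\theta\lambda W[S]}
\le\lambda\sum_{x\in S}\big(e^{a_x}-1-\theta M^*_x\big)
\le2\lambda\kappa^2\theta^2|S| .
\]
Take $v=8ts$ and $1/\theta=\kappa(1+\sqrt{2|S|/v})$. By Markov's inequality for
$\pm\theta$, with probability at least $1-2e^{-\lambda v}$,
\[
|W[S]|\le2\kappa^2\theta|S|+v/\theta
\le\kappa\big(\sqrt{8v|S|}+v\big)=\tfrac t2\,\eta(|S|/t).
\]
Finally, $\lambda\ge N/(2p)$ implies $\lambda v\ge4t\log p$. \qed

\subsubsection{Proof of Lemma~\ref{lem:tile}}

There are $n_1!\,n_2!\le p^{n_1}$ orders, each with at most $p^2$ rectangles.
So at most $p^{3n_1}$ nonempty sets $U$ can be tiled by $n_1$ or fewer
rectangles. By Lemma~\ref{lem:bern} with $t=2n_1$, with probability at least
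$1-2p^{-5n_1}$ all of them satisfy
\[
|W[U]|\le n_1\,\eta(|U|/n_1).
\]
On this event, consider any $S$ and $\cT$. List the rectangles by decreasing
size, and cut the list into batches $\cT_1,\cT_2,\dots$ of $n_1$ rectangles, the
last possibly shorter. Let $U_k$ be the union of batch $k$. Then
$|W[U_1]|\le n_1\eta(|S|/n_1)$. For $k\ge2$, each of the $n_1$ rectangles in
$\cT_{k-1}$ has size at least $|U_k|/n_1$, so
\[
|W[U_k]|\le n_1\,\eta(|U_k|/n_1)\le\sum_{R\in\cT_{k-1}}\eta(|R|).
\]
Summing over $k$ proves~\eqref{eq:tile}. \qed

\subsection{Proof of Proposition~\ref{prop:proj}}

We argue deterministically on the event of Lemma~\ref{lem:tile}. Fix
$\pi,\sigma$ and $A$, and list the rows and columns in the order $(\pi,\sigma)$,
so that $A$ and $\Mhat=\Mhat_{\pi,\sigma}$ both lie in $\Cbiso$. Put
\[
\Delta=\Mhat-A,\qquad\delta=\|\Delta\|_F/\sqrt p\le1,\qquad r=s/p=(\log p)/N .
\]
As $\Mhat$ is the projection of $Y$ onto a convex set containing $A$,
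\[
\|\Delta\|_F^2\le\langle Y-A,\Delta\rangle
\le\langle W,\Delta\rangle+\tfrac12\|M^*-A\|_F^2+\tfrac12\|\Delta\|_F^2 ,
\]
and therefore
\begin{equation}\label{eq:basic}
\delta^2\le\cF(M^*,A)+\tfrac2p\langle W,\Delta\rangle .
\end{equation}
Write $\Delta=\Delta_+-\Delta_-$ in positive and negative parts. We bound
$|\langle W,\Delta_+\rangle|$ using only that $\Mhat,A\in\Cbiso$. Exchanging
$\Mhat$ and $A$ then gives the same bounds for $\Delta_-$.

For $h\in[0,1]$, let $S_h=\{x:\Delta_x>h\}$. Then
\[
\langle W,\Delta_+\rangle=\int_0^1W[S_h]\,dh,\qquad
\int_0^1|S_h|\,dh\le p\delta,\qquad
\sqrt{\frac{|S_h|}p}\le1\wedge\frac\delta h\le\Big(\frac\delta h\Big)^{2/3},
\]
where the second relation is Cauchy--Schwarz and the third is Markov's
inequality. Choose a tiling $\cT_h$ of each $S_h$ and integrate~\eqref{eq:tile}.
Since $\frac{n_1}p\eta(|S_h|/n_1)=16\kappa(\epsilon\sqrt{|S_h|/p}+\epsilon^2)$,
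we obtain
\begin{equation}\label{eq:layer}
\frac1p|\langle W,\Delta_+\rangle|\lesssim\kappa\epsilon\delta^{2/3}+\kappa\epsilon^2+T,
\qquad\text{where}\quad
T=\frac1p\int_0^1\sum_{R\in\cT_h}\eta(|R|)\,dh .
\end{equation}
We now bound $T$ for three choices of tiling.

\paragraph{Tiling 1: single entries}
Here $T\le\eta(1)\delta$, so
\begin{equation}\label{eq:T1}
T\lesssim\kappa\big(\sqrt s\,\delta+s\big).
\end{equation}

\paragraph{Tiling 2: vertical runs}
Tile $S_h$ by its maximal runs of consecutive positions within a column. Give
$\Mhat$ and $A$ a zeroth row of zeros. A run starts at $(i,j)$ exactly when
$\Delta_{i-1,j}\le h<\Delta_{i,j}$. By monotonicity, the set of such $h$ has
measure at most $\Mhat_{i,j}-\Mhat_{i-1,j}$. Summing over $(i,j)$ gives
$\int_0^1|\cT_h|\,dh\le n_2$. Cauchy--Schwarz then yields
$\int_0^1\sum_{R\in\cT_h}\sqrt{|R|}\,dh\le\sqrt{n_2\cdot p\delta}$, so
\begin{equation}\label{eq:T2}
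T\lesssim\kappa\big(\sqrt{n_2r\delta}+n_2r\big).
\end{equation}

\paragraph{Tiling 3: dyadic cells}
The whole grid is the cell of level $0$. Each cell has at most four children,
obtained by halving each of its sides of length greater than one as evenly as
possible. The cells of level $k_*=\lceil\log_2n_1\rceil$ are single entries.
Tile $S_h$ by the maximal cells that it contains. Unless it is the whole grid,
such a cell is a child of a cell $P$ that meets both $S_h$ and its complement.
For a given $P$, this happens for a set of $h$ of measure at most
$\osc_P\Delta$. Hence
\[
pT\le\eta(p)+4\sum_{k<k_*}\ \sum_{P\text{ of level }k}
\eta(|P|)\big(\osc_P\Mhat+\osc_PA\big).
\]

Fix $k$ and let $q=2^k\wedge n_2$. Each cell of level $k$ has at most
$\lceil n_1/q\rceil\lceil n_2/q\rceil\le4p/q^2$ entries. These cells can be
split into at most $2q$ chains, in which every position of one cell is
coordinatewise at most every position of the next. Indeed, if $q=2^k$, take
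the diagonals of the array of cells. Otherwise each cell lies in a single
column, and we take the columns. Along a chain, the oscillations of a matrix in
$\Cbiso$ add up to at most $1$. The inner sum is therefore at most
$4q\,\eta(4p/q^2)\lesssim\kappa(\sqrt{sp}+sn_2)$, and so
\begin{equation}\label{eq:T3}
T\lesssim\kappa\big(\sqrt r+n_2r\big)\log n_1 .
\end{equation}

\paragraph{Combining the bounds}
By~\eqref{eq:basic} and~\eqref{eq:layer},
\[
\delta^2\lesssim\cF(M^*,A)+\kappa\epsilon\delta^{2/3}+\kappa\epsilon^2+T',
\]
where $T'$ is the right side of any one of~\eqref{eq:T1}--\eqref{eq:T3}. In each
case, compare $\delta^2$ with the largest term on the right. For
$b\in\{\frac12,\frac23,1\}$, the relation $\delta^2\lesssim a\delta^b$ implies
$\delta^2\lesssim a^{2/(2-b)}$. Using $\epsilon\le1\le\kappa$, we conclude that
\[
\delta^2\lesssim\cF(M^*,A)+(\kappa\epsilon)^{3/2}+\kappa n_2r\log n_1
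+\min\Big\{\kappa^2s,\ (\kappa^2n_2r)^{2/3},\ \kappa\sqrt r\log n_1\Big\}.
\]
The last two terms are $\lesssim\vartheta$, because
$\log p\le2\log n_1\le2\log N$. The proposition follows from
$\cF(M^*,\Mhat)\le2\delta^2+2\cF(M^*,A)$. \qed

\subsection{Proof of Proposition~\ref{prop:sort}}

We treat both runs of the algorithm at once, taking $M^*$ to be $n\times d$.
Since $s\le n\wedge d$, we have $s\le\beta\le d$ and
$\tau\lesssim\kappa\sqrt{sn}$. Let $C^*(j)\in[0,n]$ be the sum of column $j$ of
$M^*$, and let $m_B(i)=M^*[\{i\}\times B]$, which is non-decreasing in $i$.

Apply Lemma~\ref{lem:bern} with $t=1$, first to $Y^{(1)}$, and then to
$Y^{(2)}$ conditionally on $\BL$. This gives
\begin{equation}\label{eq:good}
|C(j)-C^*(j)|\le\tfrac12\tau,\qquad
\big|Y^{(2)}[\{i\}\times B]-m_B(i)\big|\le\tfrac12\eta(|B|)
\end{equation}
for all $i$, $j$ and $B\in\BL\cup\{[d]\}$. There are at most $d+n(d+1)\le2p+1$
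inequalities here, so the failure probability is at most
$2(2p+1)p^{-4}\le\frac{14}3p^{-3}$. Assume~\eqref{eq:good} from now on.

\paragraph{Error in the $\ell_1$ norm}
This step follows~\cite{MPW20}. An edge $u\to v$ forces $m_B(u)<m_B(v)$ for
some $B$, and hence $u<v$. So a topological sort $\pihat$ exists. Conversely,
the edge is present whenever $m_B(v)-m_B(u)>2\eta(|B|)$. It follows that
\[
|m_B(\pihat(i))-m_B(i)|\le2\eta(|B|).
\]
Indeed, if $m_B(i)-m_B(\pihat(i))>2\eta(|B|)$, then each of the $\pihat(i)$ rows
$u\le\pihat(i)$ has an edge to $i$, although only $\pihat(i)-1$ rows are ranked
before $i$. The other direction is symmetric.

Let $D=M^*(\pihat,\id)-M^*$ and $\rho_{i,B}=\sum_{j\in B}|D_{i,j}|$. The entries
of $D$ lie in $[-1,1]$, and each row is entirely nonnegative or entirely
nonpositive. Considering $|B|\ge s$ and $|B|<s$ in turn, we get
\begin{equation}\label{eq:l1}
\rho_{i,B}\le2\eta(|B|)\wedge|B|\lesssim\kappa\sqrt{s|B|}
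\qquad\text{for }B\in\BL\cup\{[d]\}.
\end{equation}
In particular,
$\|D_i\|_2^2/d\le\rho_{i,[d]}/d\lesssim\kappa\sqrt{s/d}\le\kappa\epsilon$, which
is the first claim.

\paragraph{Error in the Frobenius norm}
On a block $B$, the maximum of $|D_{i,j}|$ exceeds its average by at most
$\osc_BD_i$. Thus
\[
\sum_{j\in B}D_{i,j}^2\le
\rho_{i,B}\Big(\frac{\rho_{i,B}}{|B|}+\osc_BM^*_i+\osc_BM^*_{\pihat(i)}\Big).
\]
Every row of $M^*$ attains its extremes on $B$ at the same two columns, $\min B$
and $\max B$. Whether or not $B$ is an interval, we therefore have
\[
\sum_i\osc_BM^*_{\pihat(i)}=\sum_i\osc_BM^*_i=\osc_BC^*\le\osc_BC+\tau .
\]
Summing over rows and blocks, and using~\eqref{eq:l1}, gives
\begin{equation}\label{eq:two}
\|D\|_F^2\lesssim\sum_i\sum_{B\in\BL}\frac{\rho_{i,B}^2}{|B|}
+\kappa\sqrt s\sum_{B\in\BL}\sqrt{|B|}\,\big(\osc_BC+\tau\big).
\end{equation}

In the first term, fix $i$. Blocks of size at least $\beta/2$ have
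$\rho_{i,B}/|B|\lesssim\kappa\sqrt{s/\beta}$, while
$\sum_B\rho_{i,B}=\rho_{i,[d]}\lesssim\kappa\beta$. By (B1) there is at most one
other block, and it contributes $\lesssim\kappa^2s\le\kappa^2\sqrt{s\beta}$. So
the first term is $\lesssim\kappa^2n\sqrt{s\beta}$.

In the second term, (B1) gives $|\BL|\le3d/\beta$, so that
$\sum_B\sqrt{|B|}\le d\sqrt{3/\beta}$ by Cauchy--Schwarz. By (B2) and
$\beta=\sqrt{sd}$,
\[
\sum_{B}\sqrt{|B|}\,\big(\osc_BC+\tau\big)
\le n\sqrt{2\beta}+2\tau d\sqrt{3/\beta}
\lesssim\kappa\sqrt\beta\,\big(n+\sqrt{nd}\big).
\]
Substituting both bounds into~\eqref{eq:two}, and recalling that $n,d\ge n_2$,
we find
\[
\frac{\|D\|_F^2}{nd}
\lesssim\kappa^2s^{3/4}\big(d^{-3/4}+n^{-1/2}d^{-1/4}\big)
\le2\kappa^2\epsilon^{3/2}.
\]
This is the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfthm}

Both errors are always at most $1$. If $p\le2$, the probability bounds are
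vacuous. If $\epsilon>1$, then $n_1\log n_1/N>1/2$, and any $c_1,c_2\ge2$ will
do. We may thus assume~\eqref{eq:regime} and, after relabeling, that
$M^*\in\Cbiso$.

Since $\epsilon^2\le2n_1\log n_1/N$, the bound on $\cR$ is contained in
Proposition~\ref{prop:sort}. For the bound on $\cF$, take
$A=M^*(\pihat,\sigmahat)\in\Cbiso(\pihat,\sigmahat)$. Permuting rows preserves
the Frobenius norm, so
\[
\|A-M^*\|_F\le\|M^*(\id,\sigmahat)-M^*\|_F+\|M^*(\pihat,\id)-M^*\|_F .
\]
Proposition~\ref{prop:sort}, applied to both runs, gives
$\cF(M^*,A)\lesssim\kappa^2\epsilon^{3/2}$. Proposition~\ref{prop:proj} then
gives $\cF(M^*,\Mhat_{\pihat,\sigmahat})\lesssim\kappa^2\epsilon^{3/2}+\vartheta$.
The total failure probability is at most
$\frac{28}3p^{-3}+2p^{-5}<10p^{-3}$. \qed

\end{document}
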